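\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{asmp}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\sX}{\mathcal X}
\newcommand{\sP}{\mathcal P}
\newcommand{\sM}{\mathcal M}
\newcommand{\sD}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Equivalence of fast convergence for random scan Bethe variational inference and the Gibbs sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On smooth strongly log-concave targets, random scan coordinate ascent variational inference and the Gibbs sampler obey the same convergence bound. We show that for the Bethe approximation the link between optimization and sampling is an equivalence, and needs no convexity. Take any family of finite-state graphical models with bounded degrees and potentials, closed under conditioning and graph covers, and allow small perturbations of the potentials. Coordinate descent on the Bethe free energy contracts at rate $1-\Omega(1/K)$ on all members, $K$ being the number of variables, if and only if the Gibbs sampler contracts relative entropy at such a rate on all members of large girth. Both properties are equivalent to a lower bound on the Bethe Hessian at the fixed points of belief propagation. This characterizes optimal mixing on locally tree-like graphs, including regimes where correlations on the tree do not decay.
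\end{abstract}

\noindent\textbf{Keywords.} Bethe approximation, Coordinate descent, Gibbs sampler, Belief propagation, Graph covers, Spectral independence.

\section{Introduction}

Let $\sX_1,\dots,\sX_K$ be finite sets with at least two elements. A \emph{model} is a distribution on their product, together with a factorization
\[
\pi(x)\propto\exp\Big(-\sum_{k=1}^K\phi_k(x_k)-\sum_a\psi_a(x_a)\Big).
\]
Each factor $a$ acts on a nonempty set of variables, also written $a$, and different factors may act on the same set. The factor graph joins $k$ to $a$ when $k\in a$. We write $d_k$ for the degree of $k$, and call \emph{girth} the length of a shortest cycle.

With $H(\mu)=\sum\mu\log\mu$, the Bethe free energy of $q=(q_1,\dots,q_K)\in\prod_k\sP(\sX_k)$ is
\begin{equation}\label{eq:F}
\begin{aligned}
F(q)&=\sum_k\big[\ip{\phi_k}{q_k}-(d_k-1)H(q_k)\big]+\sum_af_a(q),\\
f_a(q)&=\min_{b_a}\big\{\ip{\psi_a}{b_a}+H(b_a)\big\},
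\end{aligned}
\end{equation}
where $b_a$ ranges over the couplings of $(q_k)_{k\in a}$. Forcing each $b_a$ to be a product gives the mean-field objective $\KL(q_1\otimes\dots\otimes q_K\|\pi)$, up to a constant. The function $F$ is in general not convex, and its stationary points correspond to the fixed points of belief propagation (BP) \cite{YFW}. Algorithm~\ref{alg} minimizes it one marginal at a time, as proposed for binary models in \cite{WT}. Each update is a strictly convex problem involving only the factors adjacent to one variable.

\begin{algorithm}[htbp]
\begin{algorithmic}
\State Input: a model and initial marginals $q^{(0)}$
\For{$n=0,1,2,\dots$}
\State Draw $k$ uniformly from $\{1,\dots,K\}$
\State Set $q^{(n+1)}_k\gets\arg\min_{q_k}F(q_k,q^{(n)}_{-k})$ and $q^{(n+1)}_{-k}\gets q^{(n)}_{-k}$
\EndFor
\end{algorithmic}
\caption{(Random scan Bethe coordinate descent)}\label{alg}
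\end{algorithm}

Its sampling counterpart is the Gibbs sampler $P=K^{-1}\sum_kE_k$, where $E_k$ resamples $x_k$ from $\pi(\cdot\mid x_{-k})$.

\paragraph{Convergence analysis of the two algorithms}
For smooth strongly log-concave targets, Lavenant and Zanella \cite{LZ}, building on \cite{AL}, proved that random scan coordinate ascent variational inference (CAVI) contracts the mean-field objective gap at rate $1-\lambda^*/K$, where $1/\lambda^*$ is a condition number. The Gibbs sampler contracts relative entropy at the same rate \cite{ALZ}, and the agreement persists for non-uniform scans \cite{Pow}. These bounds are derived separately from convexity. We ask whether fast convergence of one algorithm forces fast convergence of the other.

For the mean-field objective there is no such equivalence (Remark~\ref{rem:MF}). We prove one for the Bethe objective. Since $F$ cannot distinguish a graph from its covers, the sampler has to be run on covers of large girth.

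To pass from sampling to optimization, we plant two candidate solutions in one random cover. If Algorithm~\ref{alg} makes little progress from either, both give nearly invariant laws for the same Gibbs sampler, so they are close.

For the converse, we observe that the exact marginals solve the BP equations up to errors that are small entry by entry. We need the Jacobian of these errors to be small in operator norm. Summing its entries is useless, because balls may grow faster than correlations decay. Lemma~\ref{lem:jac} bypasses this obstacle, and an induction on $K$ concludes.

\paragraph{Related works on Bethe approximation and mixing}
Uniqueness and convergence results for BP usually assume decay of correlations, convexity or ferromagnetism \cite{TJ,Hes,Koe}. Positivity of the Hessian at all fixed points is known to imply uniqueness, without a rate \cite{WF}. Our planted cover is based on Vontobel's counting interpretation of the Bethe entropy \cite{Von}. Shriver \cite{Shr} relates Gibbs measures on trees to Glauber dynamics on finite approximating graphs.

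On $\mathbb Z^d$, optimal mixing under all boundary conditions is equivalent to strong spatial mixing \cite{SZ,DSVW}. On graphs of large girth, sufficient conditions based on contraction of the tree recursion appear in \cite{EHSVY,CLMM}. Tree uniqueness need not be the true threshold \cite{SYZ,CCCYZ}, and we know of no earlier necessary and sufficient condition for general models. We use spectral independence \cite{ALO} through a theorem of Chen, Liu and Vigoda \cite{CLV}. For mean-field particle systems, the analogous link between functional inequalities and the free energy landscape is studied in \cite{DGPS,BBD}.

\bigskip\noindent
Section~\ref{sec:main} presents the results, Section~\ref{sec:back} collects the tools, and Section~\ref{sec:proof} contains the proofs.

\section{Main results}\label{sec:main}

A \emph{conditioning} of a model fixes the values of some variables, substitutes them in the potentials, and removes these variables and any factor left empty. It does not decrease the girth.

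A \emph{cover} of degree $N$ has variables $(k,m)$ and factors $(a,m)$, $1\le m\le N$, with the potentials of $k$ and $a$. It is specified by permutations $\sigma_{ak}$ of $\{1,\dots,N\}$: the factor $(a,m)$ acts on the variables $(k,\sigma_{ak}(m))$, $k\in a$.

\begin{asmp}\label{ass}
The family of models $\sM$ is closed under conditioning and covers. It is bounded by some $B<\infty$, meaning that all $|\sX_k|$, $d_k$, $|a|$, $\|\phi_k\|_\infty$ and $\|\psi_a\|_\infty$ are at most $B$.
\end{asmp}

Examples are the conditionings of all covers of one model, or of a given spin system on all graphs of bounded degree. For $0<\epsilon\le1$, let $\sM_\epsilon$ consist of the models obtained from those of $\sM$ by changing each potential by at most $\epsilon$ in sup norm. It is again closed under both operations. Below, $|\cdot|$ is the Euclidean norm, and derivatives of $F$ are taken along the product of simplices.

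\begin{theorem}\label{thm}
Under Assumption~\ref{ass}, the following are equivalent.
\begin{enumerate}
\item[(a)] There are $\epsilon,\rho>0$ such that, for every model in $\sM_\epsilon$, every $q^{(0)}$ and every $n$, Algorithm~\ref{alg} satisfies
\[
\E[F(q^{(n)})]-\min F\le\Big(1-\frac\rho K\Big)^n\big(F(q^{(0)})-\min F\big).
\]
\item[(b)] There are $\epsilon,\gamma,g>0$ such that, for every model in $\sM_\epsilon$ of girth at least $g$, every initial law $\nu$ and every $n$,
\[
\KL(\nu P^n\|\pi)\le\Big(1-\frac\gamma K\Big)^n\KL(\nu\|\pi).
\]
\item[(c)] There are $\epsilon,\gamma,g>0$ such that $P$ has spectral gap at least $\gamma/K$ for every model in $\sM_\epsilon$ of girth at least $g$.
\item[(d)] There are $\epsilon,\lambda>0$ such that $\nabla^2F\succeq\lambda\,\mathrm{Id}$ at every stationary point of every model in $\sM_\epsilon$.
\end{enumerate}
The constants in each statement can be chosen to depend only on $B$ and on the constants in any other.
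\end{theorem}

The girth $g$ does not grow with $K$, and (a) has no girth restriction. Since $\KL(\nu\|\pi)=O(K)$, statement (b) gives mixing in $O(K\log K)$ updates. The next result says that the variational solution is accurate, and that near it Algorithm~\ref{alg} inherits the constant of the sampler.

\begin{corollary}\label{cor:rate}
Suppose (a)--(d) hold. Every model in $\sM$ has a unique stationary point $q^*$, and:
\begin{enumerate}
\item[(i)] If its girth is at least $g$, then $K^{-1}\sum_k|q_k^*-\pi_k|^2\le Ce^{-cg}$, where $\pi_k$ are the exact marginals and $C,c>0$ depend only on $\sM$.
\item[(ii)] Suppose it has covers with girth tending to infinity on which the spectral gap is at least $\gamma/(NK)$, $N$ being the degree of the cover. Then, as $q^{(0)}\to q^*$,
\[
\E[F(q^{(1)})]-F(q^*)\le\Big(1-\frac\gamma K+o(1)\Big)\big(F(q^{(0)})-F(q^*)\big).
\]
\end{enumerate}
\end{corollary}

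Condition (d) can sometimes be checked one factor at a time. Let $\Lambda_a\ge1$ be the least constant such that
\[
\Var\Big(\sum_{k\in a}h_k(x_k)\Big)\le\Lambda_a\sum_{k\in a}\Var\big(h_k(x_k)\big)
\]
for all functions $h_k$ and all laws proportional to $\exp(-\psi_a(x_a)+\sum_{k\in a}u_k(x_k))$, with arbitrary $u_k$.

\begin{corollary}\label{cor:crit}
Fix $B$ and $\kappa\in(0,1)$. Statements (a)--(d) hold for the family of all models bounded by $B$ with $\sum_{a\ni k}(1-1/\Lambda_a)\le1-\kappa$ for every $k$.
\end{corollary}

\begin{remark}[Beyond decay of correlations]
Fix $r\ge3$ and $\vartheta>0$. Take spins $\pm1$, no fields, and factors $\psi_a=\beta\sum_{i<j\in a}x_ix_j$ with $|a|=r$. Let each variable belong to $d$ factors, with $\beta=\vartheta/d$ and $d$ large, and close this family under conditioning.

Within a single factor with arbitrary fields, two spins have effective coupling $-\beta+O_r(\beta^2)$. Hence $\Cov(x_i,x_j)=-(\beta+O_r(\beta^2))v_iv_j$, where $v_i=\Var(x_i)\le1$. As $-\sum_{i\ne j}z_iz_j\le\sum_iz_i^2$, we get $\Lambda_a\le1+\beta+O_r(\beta^2)$. So (a)--(d) hold if $\vartheta<1$.

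They fail if $\vartheta>1$. Indeed, consider $r$ variables sharing $d$ identical factors, and let $t=\beta+O_r(\beta^2)$ be minus the pair correlation of one factor. The uniform marginals are stationary, and in magnetization coordinates the Hessian has the eigenvalue $d/(1+t)-(d-1)<0$.

Correlation decay stops much earlier. The homogeneous BP recursion for the cavity field is a bounded odd map with slope $-(r-1)(d-1)t$ at zero. For $\vartheta>1/(r-1)$ it has a $2$-cycle, so boundary conditions on the tree are felt at every depth. Both algorithms thus stay fast up to asymptotically $r-1$ times the coupling at which BP becomes unstable.
\end{remark}

\begin{remark}[Comparison with mean-field CAVI]\label{rem:MF}
An Ising edge with coupling $\beta$ has $\Lambda_a=1+\tanh|\beta|$. On $d$-regular graphs, Corollary~\ref{cor:crit} gives the sharp condition $(d-1)\tanh|\beta|<1$ of \cite{MS}. In particular, both algorithms are fast on long cycles at every temperature. For $\beta>1/2$, however, the uniform law is a fixed point of CAVI on the cycle and does not minimize the mean-field objective.
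\end{remark}

\begin{remark}[Role of the assumptions]
The implication (c)$\Rightarrow$(a) uses no perturbations, so it also holds with $\epsilon=0$. The implications (a)$\Rightarrow$(d)$\Rightarrow$(b) use no covers, so they apply to the conditionings of any given sequence of bounded models. We do not treat hard constraints or continuous variables, so Theorem~\ref{thm} does not contain the results of \cite{LZ,ALZ}. It also says nothing about sampling on graphs with short cycles.
\end{remark}

\section{Background results and notation}\label{sec:back}

Constants $C,c>0$ depend only on $B$ and on their subscripts, and are valid for all models bounded by $B+3$. In such models, the conditional probability of a value of one variable, given any set of other variables, is at least some $p_0=p_0(B)>0$. We fix a reference symbol $0$ in each $\sX_k$. Distances are measured in the factor graph. For $h=(h_k(x))_{k,x}$, set $\ell_h(x)=\sum_kh_k(x_k)$ and $\pi^h\propto\pi e^{\ell_h}$.

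\paragraph{The Bethe free energy}
The function $f_a$ is the Legendre transform of $u\mapsto\log\sum_{x_a}\exp(-\psi_a+\sum_ku_k)$. For positive $q$, the optimal $b_a$ is the unique coupling proportional to $\exp(-\psi_a+\sum_ku_k)$ for some $u$, and $\nabla_kf_a=u_k$ modulo constants. Thus $f_a$ is analytic in $(q,\psi_a)$ there. By compactness, its derivatives up to order three are bounded by $C$ where all entries of $q$ are at least $p_0/2$.

Concavity of conditional entropy shows that $f_a(q)-H(q_k)$ is convex in $q_k$ for $k\in a$. Hence $F$ is $1$-strongly convex in each $q_k$, and for positive $q$
\begin{equation}\label{eq:dec}
\delta_k(q):=F(q)-\min_{\tilde q_k}F(\tilde q_k,q_{-k})\le\tfrac12|\nabla_kF(q)|^2.
\end{equation}
The bound in (a) is equivalent to
\begin{equation}\label{eq:PL}
\sum_k\delta_k(q)\ge\rho\,(F(q)-\min F)\qquad\text{for all }q.
\end{equation}

A \emph{consistent family} $b$ consists of marginals $q_k$ and of couplings $b_a$ of them. Let $y=(y_a)_{a\ni k}$, where $y_a$ is a configuration on a separate copy of $a\setminus k$. Define
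\[
s_k(x,y)=q_k(x)\prod_{a\ni k}b_a(y_a\mid x),\qquad
p_k(x\mid y)\propto e^{-\phi_k(x)-\sum_{a\ni k}\psi_a(x,y_a)},
\]
and $D_k(b)=\E_{y\sim s_k}\KL(s_k(\cdot\mid y)\|p_k(\cdot\mid y))$. This is a continuous function of $b$.

\begin{lemma}\label{lem:star}
If the couplings of $b$ are optimal in \eqref{eq:F}, then $\delta_k(q)\ge D_k(b)$.
\end{lemma}

\begin{proof}
Put $G(s)=\E_s[\phi_k+\sum_{a\ni k}\psi_a]+H(s)$. The terms of $F(q)$ involving $q_k$ add up to $G(s_k)$. The law $s'(x,y)=s_k(y)p_k(x\mid y)$ satisfies $G(s')=G(s_k)-D_k(b)$. Its marginals $b_a'$ on $(x,y_a)$ are admissible couplings when $q_k$ is replaced by its marginal $q_k'$ on $x$. Subadditivity of conditional entropy gives $\sum_{a\ni k}H(b_a')-(d_k-1)H(q_k')\le H(s')$. Hence $F(q_k',q_{-k})\le F(q)-D_k(b)$.
\end{proof}

If all $\delta_k(q)$ vanish, then each $q_k$ is a mixture of the laws $p_k(\cdot\mid y)$. So $q_k\ge p_0$ and $\nabla F(q)=0$. By \eqref{eq:dec}, these $q$ are exactly the stationary points. They include the minimizers, which are therefore interior for any finite potentials.

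\paragraph{Functional inequalities}
The spectral gap of $P$ is at least $\gamma/K$ if and only if
\begin{equation}\label{eq:poinc}
\gamma\,\Var_\pi(f)\le\sum_k\E_\pi[(f-E_kf)^2]\qquad\text{for all }f.
\end{equation}
This implies, with $\eta=1/\gamma$, the spectral independence bound
\begin{equation}\label{eq:SI}
\Var_\pi(\ell_h)\le\eta|h|^2\qquad\text{for all }h.
\end{equation}
Multiplying $\pi$ by a density between $1/C$ and $C$ changes the constants in both inequalities by a bounded factor (the Holley--Stroock argument). This applies to deleting one factor. It also applies to replacing $\pi$ by the product of $\pi(\cdot\mid x_k)$ and the uniform law on $\sX_k$.

Let $\sD(\nu)=\sum_k\E_{x\sim\nu}\KL(\nu(\cdot\mid x_{-k})\|\pi(\cdot\mid x_{-k}))$. The following lemma is a form of the main result of \cite{CLV}. Appendix~\ref{app} gives a proof for factor graphs.

\begin{lemma}\label{lem:CLV}
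If $\pi$ and all its conditionings satisfy \eqref{eq:SI}, then for all $\nu$
\[
\sum_k|\nu_k-\pi_k|^2\le C_\eta\KL(\nu\|\pi),\qquad\KL(\nu\|\pi)\le C_\eta\sD(\nu).
\]
\end{lemma}

Convexity and the chain rule give $\KL(\nu P\|\pi)\le\KL(\nu\|\pi)-\sD(\nu)/K$. So the second inequality yields entropy contraction at rate $1-1/(C_\eta K)$. In turn, linearizing entropy contraction at rate $1-\gamma/K$ around $\pi$ yields a spectral gap of at least $\gamma/(2K)$.

\paragraph{Local averaging}
Assume \eqref{eq:poinc}. Color the variables with boundedly many colors, so that variables sharing a factor have different colors. Let $Q$ be the product of all the projections $E_k$, taken color by color. Each $E_k$ commutes with all but at most $\Delta$ others, where $1\le\Delta\le C$. The detectability lemma \cite{AAV} states that, under these conditions, $\Var_\pi(Qf)\le(1+\gamma/\Delta^2)^{-1}\Var_\pi(f)$. Thus for some $\theta=\theta(B,\gamma)<1$,
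\begin{equation}\label{eq:Q}
\Var_\pi(Q^nf)\le\theta^{2n}\Var_\pi(f).
\end{equation}
If $f$ depends on a set $S$ of variables, only projections within distance $Cn$ of $S$ act nontrivially in $Q^nf$. Consequently $Q^nf$ depends only on variables within distance $Cn$ of $S$. By self-adjointness,
\begin{equation}\label{eq:range}
\E_\pi[Z\,(f-Q^nf)]=0\quad\text{if $Z$ depends on none of these variables.}
\end{equation}
In particular, events at distance $R$ have covariance at most $C_\gamma e^{-c_\gamma R}$ in absolute value.

For a vertex $v$ of the factor graph, let $B_R(v)$ be the set of variables within distance $R$. If each $Z_v$ depends only on $B_R(v)$, then \eqref{eq:poinc} gives
\begin{equation}\label{eq:var}
\Var_\pi\Big(\sum_vZ_v\Big)\le C_{\gamma,R}\sum_v\|Z_v\|_\infty^2.
\end{equation}
The derivative of $\E_{\pi^{th}}Z$ at $t=0$ is $\Cov_\pi(Z,\ell_h)$. By duality, the marginals on balls therefore satisfy
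\begin{equation}\label{eq:resp}
\sum_v\Big|\frac{d}{dt}\Big|_{t=0}\pi^{th}_{B_R(v)}\Big|^2\le C_{\gamma,R}|h|^2.
\end{equation}

\section{Proof of the main result}\label{sec:proof}

We begin with the passage from sampling to optimization.

\begin{lemma}\label{lem:plant}
Assume (c). For any model in $\sM_\epsilon$ and any consistent families $b,b'$ with marginals $q,q'$,
\[
|q-q'|^2\le C_\gamma\sum_k\big(D_k(b)+D_k(b')\big).
\]
\end{lemma}

\begin{proof}
Consistent families form a rational polytope containing the uniform family. By continuity we may assume that $b$ and $b'$ have positive rational entries. Let $N\to\infty$ along suitable multiples. In this proof, $O(\cdot)$ and $o(\cdot)$ may depend on the model, $b$, $b'$ and $g$.

\emph{The planted cover.} Choose a cover $\sigma$ of degree $N$ and two configurations $X,X'$ on it, uniformly subject to the following constraints. The labels $(X_v,X_v')$ of the copies of each $k$ have empirical law $q_k\otimes q_k'$. The tuples of labels seen by the copies of each $a$ have empirical law $b_a\otimes b_a'$.

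Equivalently, we label the copies of variables and factors uniformly with these frequencies, and then draw the $\sigma_{ak}$ as independent uniform label-preserving bijections. Two facts follow.

First, any $j$ given edges are present with probability $O(N^{-j})$, while there are $O(N^j)$ possible cycles of length $j$. So the set $W$ of variables on cycles shorter than $g$ satisfies $\E|W|=O(1)$.

Second, call \emph{environment} of a copy of $k$ the labels $(y,y')$ of the other variables in its factors. Among the copies with a given label, the $d_k$ components of the environment are independent uniform arrangements of fixed multisets. By a second moment computation, the empirical law of label and environment over the copies of $k$ converges in probability to $s_k\otimes s_k'$.

\emph{Two nearly invariant laws.} Fix $u\in(0,1)$, and let $I$ contain each variable of the cover independently with probability $u$. Let $\tilde X$ equal $0$ on $I$ and $X$ elsewhere. Given $\sigma$, let $\nu$ be the law of $\tilde X$ restricted to $W^c$, and let $\hat\pi$ be the cover conditioned to equal $0$ on $W$. Then $\hat\pi$ belongs to $\sM_\epsilon$ and has girth at least $g$. We claim that, with $\sD$ computed relative to $\hat\pi$,
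\begin{equation}\label{eq:claim}
\E[\sD(\nu)]\le N\Big(\sum_kD_k(b)+O(u)+o(1)\Big).
\end{equation}
The term of $\sD(\nu)$ indexed by $v$ is the mean of $-\log\hat\pi(\tilde X_v\mid\tilde X_{W^c\setminus v})$ minus the conditional Shannon entropy of $\tilde X_v$ given $\tilde X_{W^c\setminus v}$. Averaged over $\sigma$ and summed over the copies of $k$, the first part is
\[
N\big(\E_{s_k}[-\log p_k(x\mid y)]+O(u)+o(1)\big).
\]

For the entropy, let $J_v$ consist of $v$ and the copies of $k$ in $I$ having the same environment as $v$. Environments of copies of $k$ do not involve the labels of these copies. Reveal $\sigma$, $I$, all labels outside $J_v$, and the multiset of labels in $J_v$. This determines $\tilde X_{-v}$, so it can only decrease the conditional entropy.

Permuting labels within $J_v$ preserves all constraints. The label of $v$ is therefore a uniform draw from the revealed multiset. Since $I$ is independent of the labels and of $\sigma$, the empirical law of this multiset converges in probability to $s_k(\cdot\mid y)\otimes s_k'(\cdot\mid y')$, uniformly in $v$. As $\tilde X_v=X_v$ when $v\notin I$, the expected entropies of the copies of $k$ outside $W$ add up to at least
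\[
N\big((1-u)\,\E_{s_k}[-\log s_k(x\mid y)]-o(1)\big).
\]
This proves \eqref{eq:claim}. The same bound holds for the law $\nu'$ built from $X'$, with $b'$ in place of $b$.

\emph{Conclusion.} By (c), Lemma~\ref{lem:CLV} applies to $\hat\pi$ with $\eta=1/\gamma$. Comparing both laws to $\hat\pi$ gives
\[
\sum_{v\notin W}|\nu_v-\nu_v'|^2\le C_\gamma\big(\sD(\nu)+\sD(\nu')\big).
\]
The sum of $\nu_v-\nu'_v$ over the copies of $k$ outside $W$ is $N(1-u)(q_k-q_k')+O(|W|)$. By Cauchy--Schwarz, the left side above is at least $N(1-u)^2|q-q'|^2-O(|W|)$. Take expectations, divide by $N$, let $N\to\infty$, and then let $u\to0$.
\end{proof}

For the converse, we measure how far the exact marginals are from solving the BP equations. Let $\partial k$ be the set of other variables sharing a factor with $k$. Write $(x_k,0)$ for the configuration of $a$ equal to $x_k$ at $k$ and $0$ elsewhere. With $L_a=\psi_a+\log\pi_a$, define the vector $e(\pi)$ by
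\begin{align*}
e_a(x_a)&=L_a(x_a)-\sum_{k\in a}L_a(x_k,0)+(|a|-1)L_a(0),\\
e_k(x_k)&=\sum_{a\ni k}\log\pi(x_{a\setminus k}=0\mid x_k)-\log\pi(x_{\partial k}=0\mid x_k).
\end{align*}

\begin{lemma}\label{lem:cav}
The marginals $(\pi_k)_k$ form a stationary point for the model with potentials $\phi_k-e_k$ and $\psi_a-e_a$. If $\pi$ satisfies \eqref{eq:poinc} and has girth at least $g$, then $\|e(\pi)\|_\infty\le\omega_g:=C_\gamma e^{-c_\gamma g}$.
\end{lemma}

\begin{proof}
We have $\pi_a\propto\exp(-\psi_a+e_a+\sum_kL_a(x_k,0))$. So $\pi_a$ is the optimal coupling for the modified model. Modulo constants, the $k$-th block of its gradient is
\[
\phi_k-e_k+\sum_{a\ni k}L_a(\cdot,0)-(d_k-1)\log\pi_k
=\phi_k+\sum_{a\ni k}\psi_a(\cdot,0)+\log\pi(x_k=\cdot,\,x_{\partial k}=0).
\]
The right side is constant by the Markov property.

Up to a constant, $L_a$ is the logarithm of the law of $x_a$ in the model with $a$ deleted. In that model the variables of $a$ are at mutual distance at least $g-2$. Likewise, after conditioning on $x_k$, the sets $a\setminus k$ are at mutual distance at least $g-4$. Both models satisfy \eqref{eq:poinc} with constant $c\gamma$. By \eqref{eq:Q} and \eqref{eq:range}, the relevant joint laws are within $C_\gamma e^{-c_\gamma g}$ of products. For exact products $e_a$ and $e_k$ vanish, and all probabilities involved are bounded below. The bound follows.
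\end{proof}

The next lemma is the main step. A difference quotient controls the Jacobian of $e$ on vectors whose nonzero entries have comparable sizes. Since the Jacobian is close to a sparse matrix, such vectors determine its norm. This last reduction is in the spirit of the converse to the expander mixing lemma \cite{BL}.

\begin{lemma}\label{lem:jac}
For all $\gamma,\epsilon,\zeta\in(0,1]$ there is $g=g(B,\gamma,\epsilon,\zeta)$ with the following property. Consider a model of girth at least $g$, and signs $\varsigma_j$ indexed by the pairs $j=(k,x)$. Suppose that $\pi^h$ satisfies \eqref{eq:poinc} whenever $0\le\varsigma_jh_j\le\epsilon$ for all $j$. Then the Jacobian $T$ of $h\mapsto e(\pi^h)$ at $h=0$ has Euclidean operator norm at most $\zeta$.
\end{lemma}

\begin{proof}
Constants may depend on $\gamma$. Call $h$ \emph{admissible} if $\varsigma_jh_j\ge0$ for all $j$. We index the entries of $e$ by $i$.

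\emph{Step 1: a sparse approximation.} Fix a vector $\alpha=(\alpha_i)$ and an admissible $h$, both of sup norm at most $1$. For $0\le t\le\epsilon$, a subscript $t$ refers to $\pi^{th}$.

Each $e_i$ is a smooth function of the marginal on a ball of radius $2$, and this marginal has entries bounded below. Let $Z_{i,t}$ be the gradient of that function, viewed as a function of the variables in the ball. It is bounded, and is Lipschitz in the marginal. With $\Phi_t=\sum_i\alpha_iZ_{i,t}$,
\[
\frac d{dt}\ip\alpha{e(\pi^{th})}=\Cov_t(\Phi_t,\ell_h).
\]
For $n\ge1$ and $j=(k,x)$, let $1_j$ be the indicator of $\{x_k=x\}$, and set
\[
M_t(i,j)=\E_t\big[Z_{i,t}\,(1_j-Q_t^n1_j)\big].
\]
By \eqref{eq:Q} and \eqref{eq:var},
\begin{equation}\label{eq:approx}
\Big|\frac d{dt}\ip\alpha{e(\pi^{th})}-\ip\alpha{M_th}\Big|=\big|\Cov_t(\Phi_t,Q_t^n\ell_h)\big|\le\tau_n|\alpha||h|,
\end{equation}
where $\tau_n=C\theta^n$. The matrix $M_0$ does not depend on $h$, and at $t=0$ the estimate holds for all $\alpha$ and $h$. So $\|T-M_0\|\le\tau_n$. By \eqref{eq:range}, $M_t(i,j)=0$ unless the sites of $i$ and $j$ are within distance $Cn$. The absolute row and column sums of $M_0$ are therefore at most $C_n$.

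\emph{Step 2: a difference quotient.} Let $m$ be the total number of nonzero entries of $\alpha$ and $h$. A nonzero entry $M_t(i,j)$ is the expectation of a bounded function on the ball $B(i)$ of radius $Cn$ around the site of $i$. The function $Q_t^n1_j$ involves at most $C_n$ single-site conditional laws, each Lipschitz in $t$. Hence
\[
|M_t(i,j)-M_0(i,j)|\le C_n\big(t+|\pi^{th}_{B(i)}-\pi_{B(i)}|\big).
\]
Integrating \eqref{eq:resp} along the path gives $\sum_i|\pi^{th}_{B(i)}-\pi_{B(i)}|^2\le C_nt^2m$. Summing over the support of $\alpha$ and using Cauchy--Schwarz, we obtain
\[
|\ip\alpha{(M_t-M_0)h}|\le C_ntm.
\]
By Lemma~\ref{lem:cav}, $|\ip\alpha{e(\pi^{th})-e(\pi)}|\le2\omega_gm$. Integrate \eqref{eq:approx} from $0$ to $t=\sqrt{\omega_g}$, which is at most $\epsilon$ for large $g$, and divide by $t$. This gives
\begin{equation}\label{eq:flat}
|\ip\alpha{M_0h}|\le\tau_n|\alpha||h|+C_n\sqrt{\omega_g}\,m.
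\end{equation}

\emph{Step 3: arbitrary vectors.} Now let $|\alpha|=|h|=1$, with $h$ admissible, and let $w>1$. For $s>0$, let $\alpha^s$ keep the entries with $s<|\alpha_i|\le ws$ and set the others to zero. Define $h^s$ likewise. The vectors $\alpha^s/(ws)$ and $h^s/(ws)$ satisfy the hypotheses of \eqref{eq:flat}, with $m\le(|\alpha^s|^2+|h^s|^2)/s^2$. Thus
\begin{equation}\label{eq:window}
|\ip{\alpha^s}{M_0h^s}|\le\Big(\frac{\tau_n}2+C_nw^2\sqrt{\omega_g}\Big)\big(|\alpha^s|^2+|h^s|^2\big).
\end{equation}
Integrate against $ds/(s\log w)$. Both $|\alpha^s|^2$ and $|h^s|^2$ have integral $1$. For nonzero $\alpha_i$ and $h_j$,
\[
\int_0^\infty\alpha_i^sh_j^s\,\frac{ds}{s\log w}=\alpha_ih_j\Big(1-\frac{\big|\log|\alpha_i/h_j|\big|}{\log w}\Big)_+.
\]
Since $xy|\log(x/y)|\le(x^2+y^2)/2$ for $x,y>0$, the integral of $\ip{\alpha^s}{M_0h^s}$ differs from $\ip\alpha{M_0h}$ by at most
\[
\frac1{2\log w}\sum_{i,j}|M_0(i,j)|(\alpha_i^2+h_j^2)\le\frac{C_n}{\log w}.
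\]
Every $h$ is a difference of two admissible vectors with disjoint supports. Together with \eqref{eq:window}, this yields
\[
\|T\|\le3\tau_n+\frac{C_n}{\log w}+C_nw^2\sqrt{\omega_g}.
\]
Choose $n$, then $w$, then $g$, so that each term is at most $\zeta/3$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm}}]
The implication (b)$\Rightarrow$(c) was noted after Lemma~\ref{lem:CLV}.

\emph{(c)$\Rightarrow$(a).} Take a model in $\sM_\epsilon$ and a minimizer $q^*$. Apply Lemma~\ref{lem:plant} to the optimal couplings of $q$ and $q^*$. By Lemma~\ref{lem:star},
\begin{equation}\label{eq:error}
|q-q^*|^2\le C_\gamma\sum_k\delta_k(q).
\end{equation}
Each term of \eqref{eq:F} is bounded, and has bounded first and second derivatives within distance $p_0/2$ of $q^*$. It is therefore at most its linearization at $q^*$ plus $C\sum_k|q_k-q_k^*|^2$, the sum being over the variables it involves. The linear parts add up to zero, so $F(q)-F(q^*)\le C|q-q^*|^2$. With \eqref{eq:error}, this proves \eqref{eq:PL}.

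\emph{(a)$\Rightarrow$(d).} By \eqref{eq:dec} and \eqref{eq:PL}, all models in $\sM_\epsilon$ satisfy $|\nabla F|^2\ge2\rho(F-\min F)$. Every stationary point is then a minimizer. Taylor expansion shows that its Hessian $A\succeq0$ satisfies $A^2\succeq\rho A$, so the spectrum of $A$ lies in $\{0\}\cup[\rho,\infty)$.

To exclude $0$, let $q^*$ be stationary for a model in $\sM_{\epsilon/2}$. Any $q$ close to $q^*$ is stationary for the model with $\phi$ replaced by $\phi-\nabla F(q)$. That model lies in $\sM_\epsilon$ and has the same Hessian function. So $\nabla^2F(q)$ also has spectrum in $\{0\}\cup[\rho,\infty)$.

The map $\nabla F$ is onto, because $F-\ip h\cdot$ has an interior minimizer for every $h$. By Sard's theorem, the analytic function $\det\nabla^2F$ is not identically zero. It is thus nonzero on a dense set, and continuity gives $\nabla^2F(q^*)\succeq\rho\,\mathrm{Id}$.

\emph{(d)$\Rightarrow$(b).} Suppose (d) holds on $\sM_{2\epsilon}$, and set $\eta=\max(1,2/\lambda)$. We show by induction on $K$ that every model in $\sM_\epsilon$ of girth at least $g$ satisfies \eqref{eq:SI}, for a constant $g$ chosen below. Lemma~\ref{lem:CLV} then gives (b). The case $K=1$ is clear.

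Take such a model with $K$ variables. Its proper conditionings satisfy \eqref{eq:SI} by induction. Comparison with the product of $\pi(\cdot\mid x_1=0)$ and the uniform law on $\sX_1$ gives \eqref{eq:SI} for $\pi$, with the worse constant $C\eta$. By Lemma~\ref{lem:CLV}, it satisfies \eqref{eq:poinc} with some $\gamma=\gamma(B,\eta)$. It remains to improve $C\eta$ to $\eta$.

The preceding argument covers every model of $\sM_\epsilon$ on the same graph. Each entry of $\phi$ can be moved by up to $\epsilon$ in at least one direction without leaving $\sM_\epsilon$, and these moves can be made simultaneously. Lemmas~\ref{lem:cav} and~\ref{lem:jac} therefore apply. For any $\zeta\le\epsilon$, taking $g=g(B,\gamma,\epsilon,\zeta)$ large ensures $\|e(\pi)\|_\infty\le\zeta$ and $\|T\|\le\zeta$.

Fix $h$, and let $q(t)$ be the single-variable marginals of $\pi^{th}$. By Lemma~\ref{lem:cav}, $q(t)$ is stationary for the potentials $\phi_k-th_k-e_k(\pi^{th})$ and $\psi_a-e_a(\pi^{th})$. Differentiating this condition at $t=0$ gives
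\begin{equation}\label{eq:linear}
A\dot q=\Pi h+JTh.
\end{equation}
Here $\Pi$ is the orthogonal projection on the tangent space, and $J$ is the derivative of $\nabla F$ with respect to the potentials. The matrix $J$ has bounded entries and boundedly many nonzero entries per row and column, so $\|J\|\le C$. The matrix $A$ is the Hessian at a stationary point of a model in $\sM_{2\epsilon}$, so $A\succeq\lambda\,\mathrm{Id}$.

Choose $\zeta$ with $C\zeta\le1$. Then $|\dot q|\le2|h|/\lambda$, and
\[
\Var_\pi(\ell_h)=\ip h{\dot q}\le\eta|h|^2.
\]
None of the choices depends on $K$, so the induction closes.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:rate}}]
Uniqueness follows from \eqref{eq:error}. For (i) we may assume that $g$ is large. Lemma~\ref{lem:cav} gives $|\nabla F((\pi_k)_k)|^2\le CK\omega_g^2$, and we conclude by \eqref{eq:dec} and \eqref{eq:error}.

For (ii), let $A_*=\nabla^2F(q^*)$, fix a tangent vector $h$, and put $z=A_*^{-1}h$. Let $\bar h,\bar z,\bar q^*$ be the lifts to the given covers. The Hessian of a cover at $\bar q^*$ maps $\bar z$ to $\bar h$. As the girth grows, (i) and Lemma~\ref{lem:cav} show that the matrix in \eqref{eq:linear} satisfies $|A\bar z-\bar h|=o(\sqrt N)$. Moreover $\|T\|\to0$ and $|\dot q|=O(\sqrt N)$. Hence
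\[
\Var(\ell_{\bar h})=\ip{\bar h}{\dot q}=\ip{\bar z}{A\dot q}+o(N)=N\ip h{A_*^{-1}h}+o(N).
\]
By the proof of Lemma~\ref{lem:cav}, the factors around a variable are asymptotically independent given its value. Their marginals are the optimal couplings for potentials tending to $\psi_a$. With (i), the law of a copy of $k$ and its neighbors thus tends, on average over copies, to the law $s_k^*$ associated with $q^*$. Passing to the limit in \eqref{eq:poinc},
\[
\gamma\ip h{A_*^{-1}h}\le V(h):=\sum_k\E_{y\sim s_k^*}\Var_{p_k(\cdot\mid y)}(h_k).
\]

Now let $q\to q^*$, with optimal couplings $b$, and take $h=\nabla F(q)$. Then $F(q)-F(q^*)=\frac12\ip h{A_*^{-1}h}+o(|h|^2)$. Since $q$ is stationary for the potentials $\phi-h$, Lemma~\ref{lem:star} gives $s_k(x\mid y)\propto p_k(x\mid y)e^{h_k(x)}$. Therefore
\[
\sum_k\delta_k(q)\ge\sum_kD_k(b)=\tfrac12V(h)+o(|h|^2)\ge(\gamma-o(1))(F(q)-F(q^*)).\qedhere
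\]
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:crit}}]
Covers preserve the constants $\Lambda_a$. Conditioning does not increase them, being a limit of large fields. So Assumption~\ref{ass} holds. A perturbation of size $\epsilon$ multiplies $\Lambda_a$ by at most $e^{4\epsilon}$, so for small $\epsilon$ the condition holds on $\sM_\epsilon$ with $\kappa/2$.

By Legendre duality, $\nabla^2f_a$ is the inverse of the covariance form of $\sum_{k\in a}h_k$ under $b_a$, modulo constants. Similarly, $\nabla^2H(q_k)$ is the inverse of the variance form of $h_k$ under $q_k$. Hence $\nabla^2f_a\succeq\Lambda_a^{-1}\bigoplus_{k\in a}\nabla^2H(q_k)$, and
\[
\nabla^2F\succeq\bigoplus_k\Big(1-\sum_{a\ni k}(1-1/\Lambda_a)\Big)\nabla^2H(q_k)\succeq\frac\kappa2\,\mathrm{Id}.
\]
This is (d).
\end{proof}

\appendix
\section{From spectral independence to entropy factorization}\label{app}

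We prove Lemma~\ref{lem:CLV} by the two steps of \cite{CLV}: reveal a random set of variables, and use that the remaining ones form small components.

Let $S$ contain each variable independently with probability $p$, and put $G(p)=\E\,\KL(\nu_S\|\pi_S)$. Denote by $\nu'$ and $\pi'$ the laws conditioned on $x_S\sim\nu_S$. Write $r_U=\KL(\nu'_U\|\pi'_U)$. The chain rule gives
\[
G'(p)=\frac1{1-p}\E\sum_{k\notin S}r_k,\qquad
G''(p)=\frac1{(1-p)^2}\E\sum_{\substack{j,k\notin S\\j\ne k}}(r_{jk}-r_j-r_k).
\]
Let $h_k=\nu_k'/\pi_k'$. The variational formula for relative entropy, with test function $\log h_j+\log h_k$, yields
\[
r_{jk}-r_j-r_k\ge-\log\E_{\pi'}[h_jh_k]\ge-\Cov_{\pi'}(h_j,h_k).
\]
By \eqref{eq:SI} and Pinsker's inequality,
\[
\sum_{j\ne k}\Cov_{\pi'}(h_j,h_k)\le\eta\sum_k|h_k-1|^2\le\tau\sum_kr_k,\qquad\tau=2\eta/p_0^2.
\]
Thus $G''\ge-\tau G'/(1-p)$, which means that $G'(p)(1-p)^{-\tau}$ is nondecreasing. Since $G(0)=0$, it follows that
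\begin{equation}\label{eq:G}
G'(0)\le(\tau+1)G(1),\qquad G(1)-G(p)\ge(1-p)^{\tau+1}G(1).
\end{equation}
As $G'(0)=\sum_k\KL(\nu_k\|\pi_k)$ and $G(1)=\KL(\nu\|\pi)$, Pinsker's inequality gives the first claim.

Next, $G(1)-G(p)=\E\,\KL(\nu'\|\pi')$. The law $\pi'$ is a product over the connected components $U$ of $S^c$, two variables being adjacent when they share a factor. On $U$, its density relative to the uniform law lies between $e^{-C|U|}$ and $e^{C|U|}$. Tensorization of entropy and the Holley--Stroock argument give
\[
G(1)-G(p)\le\sum_k\E\big[1_{k\notin S}\,e^{C|U_k|}\big]\;\E_{x\sim\nu}\KL\big(\nu(\cdot\mid x_{-k})\|\pi(\cdot\mid x_{-k})\big),
\]
where $U_k$ is the component of $k$. At most $C^m$ connected sets of size $m$ contain $k$, and each avoids $S$ with probability $(1-p)^m$. For $p=p(B)$ close enough to $1$, the first expectation in each summand is therefore at most $1$. By \eqref{eq:G}, $(1-p)^{\tau+1}\KL(\nu\|\pi)\le\sD(\nu)$. \qed

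\begin{thebibliography}{99}\small
\bibitem{ALO} N. Anari, K. Liu and S. Oveis Gharan, Spectral independence in high-dimensional expanders and applications to the hardcore model, FOCS, 2020.
\bibitem{AAV} A. Anshu, I. Arad and T. Vidick, Simple proof of the detectability lemma and spectral gap amplification, Phys. Rev. B 93 (2016), 205142.
\bibitem{AL} M. Arnese and D. Lacker, Convergence of coordinate ascent variational inference for log-concave measures via optimal transport, arXiv:2404.08792.
\bibitem{ALZ} F. Ascolani, H. Lavenant and G. Zanella, Entropy contraction of the Gibbs sampler under log-concavity, arXiv:2410.00858.
\bibitem{BBD} R. Bauerschmidt, T. Bodineau and B. Dagallier, A criterion on the free energy for log-Sobolev inequalities in mean-field particle systems, preprint, 2025.
\bibitem{BL} Y. Bilu and N. Linial, Lifts, discrepancy and nearly optimal spectral gap, Combinatorica, 2006.
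\bibitem{CCCYZ} X. Chen, Z. Chen, Z. Chen, Y. Yin and X. Zhang, Rapid mixing on random regular graphs beyond uniqueness, preprint, 2025.
\bibitem{CLMM} Z. Chen, K. Liu, N. Mani and A. Moitra, Strong spatial mixing for colorings on trees and its algorithmic applications, FOCS, 2023.
\bibitem{CLV} Z. Chen, K. Liu and E. Vigoda, Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion, STOC, 2021.
\bibitem{DGPS} M. Delgadino, R. Gvalani, G. Pavliotis and S. Smith, Phase transitions, logarithmic Sobolev inequalities, and uniform-in-time propagation of chaos for weakly interacting diffusions, Comm. Math. Phys., 2023.
\bibitem{DSVW} M. Dyer, A. Sinclair, E. Vigoda and D. Weitz, Mixing in time and space for lattice spin systems: a combinatorial view, Random Structures Algorithms, 2004.
\bibitem{EHSVY} C. Efthymiou, T. Hayes, D. \v Stefankovi\v c, E. Vigoda and Y. Yin, Convergence of MCMC and loopy BP in the tree uniqueness region for the hard-core model, FOCS, 2016.
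\bibitem{Hes} T. Heskes, On the uniqueness of loopy belief propagation fixed points, Neural Comput., 2004.
\bibitem{Koe} F. Koehler, Fast convergence of belief propagation to global optima: beyond correlation decay, arXiv:1905.09992.
\bibitem{LZ} H. Lavenant and G. Zanella, Convergence rate of random scan Coordinate Ascent Variational Inference under log-concavity, arXiv:2406.07292.
\bibitem{MS} E. Mossel and A. Sly, Exact thresholds for Ising--Gibbs samplers on general graphs, Ann. Probab., 2013.
\bibitem{Pow} S. Power, Non-uniform random scans in Gibbs sampling and CAVI, arXiv:2609.00408.
\bibitem{Shr} C. Shriver, Free energy, Gibbs measures, and Glauber dynamics for nearest-neighbor interactions, Comm. Math. Phys., 2023.
\bibitem{SYZ} R. Song, Y. Yin and J. Zhao, Counting hypergraph matchings up to uniqueness threshold, Inform. and Comput., 2019.
\bibitem{SZ} D. Stroock and B. Zegarlinski, The logarithmic Sobolev inequality for discrete spin systems on a lattice, Comm. Math. Phys., 1992.
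\bibitem{TJ} S. Tatikonda and M. Jordan, Loopy belief propagation and Gibbs measures, UAI, 2002.
\bibitem{Von} P. Vontobel, Counting in graph covers: a combinatorial characterization of the Bethe entropy function, IEEE Trans. Inform. Theory, 2013.
\bibitem{WF} Y. Watanabe and K. Fukumizu, Graph zeta function in the Bethe free energy and loopy belief propagation, NIPS, 2009.
\bibitem{WT} M. Welling and Y. W. Teh, Belief optimization for binary networks: a stable alternative to loopy belief propagation, UAI, 2001.
\bibitem{YFW} J. Yedidia, W. Freeman and Y. Weiss, Constructing free-energy approximations and generalized belief propagation algorithms, IEEE Trans. Inform. Theory, 2005.
\end{thebibliography}

\end{document}
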